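# Quadratic convergence for the management equilibrium model: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang states that a smoothing Levenberg–Marquardt method for the management equilibrium model converges quadratically near every solution, degenerate or not. We show that this theorem is false: on a model with three unknowns, the method converges only linearly from points arbitrarily close to a solution. We then prove two corrected versions, for solutions in the interior of the algorithm's bounding ball. The unchanged method is locally quadratically convergent under a sign condition that admits degenerate and nonisolated solutions. If nonnegativity constraints are added to the subproblem, no condition on the model is needed: locally, the distance to the solution set converges Q-quadratically and the iterates converge R-quadratically. The proofs use only Euler's identity and Hoffman's bound for linear inequalities.

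**Keywords**—Management equilibrium model; error bound; Levenberg–Marquardt method; degenerate solution; quadratic convergence

## I. INTRODUCTION

Given $M,N\in R^{m\times n}$, $Q\in R^{m\times l}$ and $q\in R^m$, the management equilibrium model asks for $x,y\in R^n$ and $z\in R^l$ with

$$x\ge0,\quad y\ge0,\quad x^Ty=0,\quad Mx-Ny=Qz+q. \tag{1}$$

It contains the linear complementarity problem, whose uses in economics and engineering are surveyed in [2]. A solution is *degenerate* if $x_i=y_i=0$ for some $i$.

For smooth equations, Yamashita and Fukushima [3] showed that a local error bound can replace nonsingularity in the analysis of the Levenberg–Marquardt (L-M) method. Kanzow, Yamashita and Fukushima [4] extended this to convex constraints. Zhang [1] applies this approach to a smoothed Fischer–Burmeister reformulation of (1). The main result, [1, Theorem 3.1], claims local quadratic convergence at an arbitrary solution.

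Degenerate, nonisolated solutions have also been studied for nonlinear complementarity systems. Quadratic convergence is known for constrained piecewise smooth reformulations under suitable error bounds [5]. For the Fischer–Burmeister function, the closest work is that of Behling, Fischer, Schönefeld and Strasdat [6]. They obtain order at least $1.5$ for KKT systems, using constrained L-M subproblems that permit long steps; see also [7].

**The main theorem of [1] cannot be proved as stated, because it is false** (Theorem 4.1). We prove instead that quadratic convergence holds in two cases, for a solution in the interior of the algorithm's bounding ball (Theorem 4.2):

- for the original algorithm, under the sign condition (R) of Section IV;
- for every model and every such solution, once the subproblem is required to keep $x,y\ge0$. Here the rate is Q-quadratic for the distance to the solution set and R-quadratic for the iterates.

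The proof needs no semismoothness, generalized Jacobians or Taylor remainders. The linearized equation has an explicit form, and Hoffman's bound converts its residual directly into a distance to the solution set. Comparing the L-M step with a step to a nearby solution is the idea of [3,4]. Constrained subproblems and long steps appear in [6,7], and a square-root threshold for selecting indices appears in [8].

Section II reformulates (1), Section III gives the error bound, and Section IV contains the counterexample and the convergence theorem. Norms are Euclidean, $(x,y,z)$ denotes a column vector, and $v_+$ is the componentwise positive part of $v$.

## II. EQUIVALENT FORM OF THE MODEL

Put $\xi=(x,y,z)$ and $E=(M,-N,-Q)$, and let $\omega^*$ be the solution set of (1). For $\tau=(\xi,t)$ define, as in [1],

$$\Psi_t(a,b)=\sqrt{a^2+b^2+2t^2}-a-b,\qquad F(\tau)=\big((\Psi_t(x_i,y_i))_{i=1}^n,\ E\xi-q,\ t\big).$$

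The function $\Psi_0$ of Fischer [9] vanishes exactly when $a,b\ge0$ and $ab=0$. So the zero set of $F$ is $\Omega=\omega^*\times\{0\}$. The map $F$ is globally Lipschitz, and it is smooth for $t>0$.

Fix $\tau$ with $t>0$. Write $r=\|F(\tau)\|$, $H=F'(\tau)$ and $L(\tau')=F(\tau)+H(\tau'-\tau)$, and put

$$w_i=\sqrt{x_i^2+y_i^2+2t^2},\qquad a_i=1-\frac{x_i}{w_i},\qquad b_i=1-\frac{y_i}{w_i},\qquad c_i=\frac{2t}{w_i}.$$

**Lemma 2.1.** For every $\tau'=(x',y',z',t')$,

$$L(\tau')=\big((c_it'-a_ix_i'-b_iy_i')_{i=1}^n,\ E\xi'-q,\ t'\big). \tag{2}$$

Moreover $a_i,b_i,c_i\in[0,2]$ and $c_i^2\le4a_i$. If $x_i\ge y_i$, then $b_i\ge1/4$. If $x_i>0$, then $a_i\le(y_i^2+2t^2)/x_i^2$.

*Proof.* The function $\Psi_t(a,b)$ is positively homogeneous of degree one in $(a,b,t)$, so Euler's identity gives (2). The range $[0,2]$ is clear. Both further bounds on $a_i$ follow from

$$a_i=\frac{y_i^2+2t^2}{w_i(w_i+x_i)}.$$

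If $x_i\ge y_i$, then $y_i/w_i\le1/\sqrt2<3/4$. $\square$

## III. THE ERROR BOUND

We use one published result.

**Lemma 3.1** (Hoffman [10]). For each matrix $A$ there is a constant $c$, independent of $b$, such that whenever $P=\{v:Av\le b\}$ is nonempty,

$$\operatorname{dist}(v,P)\le c\,\|(Av-b)_+\|\quad\text{for all }v.$$

An equation counts here as two inequalities.

Fix $\xi^*\in\omega^*$, and put $\tau^*=(\xi^*,0)$ and $D=\{i:x_i^*=y_i^*=0\}$. Below, $\tau$ lies in a sufficiently small neighbourhood of $\tau^*$ and has $t>0$, so $0<r\le1$. The constants $C$, and those in $O(\cdot)$, depend only on the model, on $\xi^*$ and on the algorithm's parameters.

Exchanging the names of $x_i$ and $y_i$, together with the corresponding columns of $E$, does not change the problem. When studying a given $\tau$ we may therefore assume

$$x\ge y. \tag{3}$$

Then $y^*=0$, since $y_i^*>0$ would force $y_i>x_i$ near $\tau^*$. In particular $x_i^*>0$ for $i\notin D$. There are finitely many such exchanges and finitely many index sets, so all Hoffman constants below have a common bound.

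For $J\subseteq D$ and $h\in R_+^J$, let

$$P(J,h)=\{\xi':\ E\xi'=q,\ \ y'=0,\ \ x'\ge0,\ \ x'_J\le h\},$$

and write $P_0$ for the case $J=\emptyset$. Each of these polyhedra contains $\xi^*$ and is contained in $\omega^*$. By Lemma 3.1, for all $\xi'$,

$$\operatorname{dist}(\xi',P(J,h))\le C\big(\|E\xi'-q\|+\|y'\|+\|(-x')_+\|+\|(x'_J-h)_+\|\big). \tag{4}$$

**Theorem 3.1.** Under (3), the quantities $\|y\|$, $\|(-x)_+\|$ and $\operatorname{dist}(\xi,P_0)$ are $O(r)$. Consequently, near $\tau^*$,

$$C^{-1}r\le\operatorname{dist}(\tau,\Omega)\le Cr. \tag{5}$$

*Proof.* If $y_i\le0$, then $\Psi_0(x_i,y_i)\ge-y_i$. If $0<y_i\le x_i$, then $\sqrt{x_i^2+y_i^2}\le x_i+y_i/2$, so $\Psi_0(x_i,y_i)\le-y_i/2$. In both cases $|y_i|\le2|\Psi_0(x_i,y_i)|$, a form of Tseng's inequality [11].

Since $|\Psi_t-\Psi_0|\le\sqrt2\,t$ and $t\le r$, we get $\|y\|=O(r)$. By (3), $\|(-x)_+\|\le\|y\|$. Now (4) gives $\operatorname{dist}(\xi,P_0)=O(r)$, and with it the upper bound in (5). The lower bound holds because $F$ is Lipschitz and vanishes on $\Omega$. $\square$

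## IV. ALGORITHMS AND CONVERGENCE

The first algorithm below is Algorithm 3.1 of [1]. That paper also stops when $\|\nabla\|F\|^2\|\le\varepsilon$, where $\varepsilon\ge0$, but its theorem concerns infinite runs, so we omit the test.

**Algorithm 4.1**

Step 1: Take $\sigma\in(0,1)$, $\rho>0$ and $\tau^0$ with $t^0>0$ and $\|\tau^0\|\le\rho$. Set $k=0$.

Step 2: At $\tau=\tau^k$, put $\mu=\sigma r^2$ and let $\tau^+$ be the solution $\tau'$ of

$$\min\ \|L(\tau')\|^2+\mu\|\tau'-\tau\|^2\quad\text{s.t.}\quad\|\tau'\|\le\rho,\quad|t'-t|\le\frac t{1+\mu}. \tag{6}$$

Step 3: Set $\tau^{k+1}=\tau^+$, increase $k$ by one, and return to Step 2.

**Algorithm 4.2** is the same, with the constraints $x'\ge0$ and $y'\ge0$ added to (6).

The smallest admissible value of $t'$ is

$$\underline t=\frac{\mu t}{1+\mu},\qquad 0<\underline t\le r^3.$$

Both feasible sets are compact and convex and contain $(0,\underline t)$. Hence $\tau^+$ exists, is unique, and has $t^+>0$. Write $d=\tau^+-\tau$. Every feasible $\hat\tau$ satisfies

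$$\|L(\tau^+)\|^2+\sigma r^2\|d\|^2\le\|L(\hat\tau)\|^2+\sigma r^2\|\hat\tau-\tau\|^2. \tag{7}$$

### A. A counterexample

**Theorem 4.1.** Consider the model

$$x\ge0,\quad y\ge0,\quad xy=0,\quad 2x+2y=z,$$

that is, $n=m=l=1$, $M=2$, $N=-2$, $Q=1$, $q=0$. Fix any $\sigma\in(0,1)$ and $\rho>0$. For all sufficiently small $\alpha>0$, Algorithm 4.1 started at $\tau^0=(0,-\alpha,-2\alpha,\alpha^2)$ converges to the solution $0$ and satisfies

$$\operatorname{dist}(\tau^k,\Omega)\ge\operatorname{dist}(\xi^k,\omega^*)\ge\frac{\alpha}{\sqrt2}\,10^{-k}\qquad(k\ge0).$$

The gradient of $\|F\|^2$ vanishes at no iterate. Thus [1, Theorem 3.1] is false.

*Proof.* We do not use convention (3) here. Put $s=-(x+y)$ and $u=x-y$, and define

$$W=\{\tau:\ s>0,\ \ s\le|u|\le4s,\ \ 0<t\le s^{3/2},\ \ |E\xi|\le s^{3/2}\}.$$

We claim that if $\tau\in W$ and $s$ is small enough, then

$$\tau^+\in W\qquad\text{and}\qquad s/10\le s^+\le3s/5. \tag{8}$$

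On $W$ we have $\|\tau\|=O(s)$ and $s\le w+s\le r=O(s)$, where $2w=\sqrt{2s^2+2u^2+8t^2}$. Taking $\hat\tau=(0,\underline t)$ in (7) and using (2) gives

$$d=O(s),\qquad L(\tau^+)=O(s^2).$$

So the ball constraint is inactive, and $t^+$ and $E\xi^+$ are $O(s^2)$. Multiplying the first component of $L(\tau^+)$ by $2w$ gives

$$(s+2w)s^++uu^++4tt^+=O(s^3).$$

Hence

$$u^+=ps^++O(s^2),\qquad\text{where } p=-\frac{s+2w}{u}. \tag{9}$$

The definition of $W$ gives $2s\le2w\le6s$ and $\sqrt2\le|p|\le3+O(s)$.

The vector $v=\big(\tfrac{p-1}2,-\tfrac{p+1}2,-2,0\big)$ satisfies $Hv=0$. Small moves from $\tau^+$ along $\pm v$ are feasible and leave $L$ unchanged. Optimality therefore forces $d^Tv=0$, that is,

$$(s^+-s)+p(u^+-u)-4(z^+-z)=0.$$

Substitute $z=-2s+O(s^{3/2})$, $z^+=-2s^++O(s^2)$ and (9). This yields

$$(9+p^2)s^+=9s+pu+O(s^{3/2})=8s-2w+O(s^{3/2}).$$

Here $2s\le8s-2w\le6s$ and $11\le9+p^2\le18+O(s)$. Thus

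$$\frac19-O(\sqrt s)\le\frac{s^+}{s}\le\frac6{11}+O(\sqrt s),$$

which gives the inequalities in (8). By (9), $|u^+|/s^+=|p|+O(s)\in[1,4]$. Finally, $t^+$ and $|E\xi^+|$ are $O(s^2)$, hence at most $(s^+)^{3/2}$. This proves (8).

The point $\tau^0$ lies in $W$ with $s^0=\alpha$. By induction $\tau^k\in W$ and

$$10^{-k}\alpha\le s^k\le(3/5)^k\alpha,$$

so $\tau^k\to0$. Every solution has $x+y\ge0$, so $\operatorname{dist}(\xi^k,\omega^*)\ge s^k/\sqrt2$. Lastly, $H\tau=F(\tau)$ by (2), so $\tau^T\nabla\|F\|^2(\tau)=2r^2>0$ at every iterate. $\square$

**NOTE:** The proof covers every point of $W$ with $s$ small, so the failure occurs on an open set of starting points. The sign of $u$ alternates, as in the familiar zigzag of Polyak's subgradient method [12].

The argument of [1] breaks at its inequality (7), which bounds the linearization error by $L_2\|\tau'-\tau\|^2$ with one constant for all base points. In our example this error is positively homogeneous of degree one in $(\tau,\tau')$ and is not identically zero. No such constant can exist near $0$.

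### B. The corrected theorem

We say that a solution $\xi^*$ satisfies **condition (R)** if every $\xi$ with

$$E\xi=q,\qquad x_i=0\ \text{ if }y_i^*>0,\qquad y_i=0\ \text{ if }x_i^*>0,\qquad x_iy_i\le0\ \text{ for }i\in D$$

has $x_i=y_i=0$ for all $i\in D$.

This is a partial form of the usual sign-reversal condition for P-matrices. It holds trivially at nondegenerate solutions. It can also hold when all solutions are degenerate and nonisolated. For example, take $n=2$ and the single equation $x_1=y_1$; then (R) holds at every solution with $x_2^*>0$.

**Theorem 4.2.** Let $\xi^*\in\omega^*$ with $\|\xi^*\|<\rho$. Let $\tau^0$ be sufficiently close to $(\xi^*,0)$, with $t^0>0$. Suppose that either

- **(a)** $\{\tau^k\}$ is generated by Algorithm 4.1 and $\xi^*$ satisfies (R), or
- **(b)** $\{\tau^k\}$ is generated by Algorithm 4.2.

Then $\tau^k$ converges to some $\bar\tau\in\Omega$, and for all $k$,

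$$\operatorname{dist}(\tau^{k+1},\Omega)\le C\operatorname{dist}(\tau^k,\Omega)^2,\qquad\|\tau^k-\bar\tau\|\le C\,2^{-2^k}.$$

In case (a), also $\|\tau^{k+1}-\bar\tau\|\le C\|\tau^k-\bar\tau\|^2$.

*Proof.* We show that for $\tau$ near $\tau^*$ with $t>0$,

$$\operatorname{dist}(\tau^+,\Omega)=O(r^2),\qquad\|d\|=O(r^\gamma), \tag{10}$$

with $\gamma=1$ in case (a) and $\gamma=1/2$ in case (b), and then we iterate. Assume (3). Lemma 2.1 and Theorem 3.1 give

$$b_i\ge1/4\ \text{ for all }i,\qquad a_i\le Cr^2/x_i^2\ \text{ if }x_i>0. \tag{11}$$

Each comparison point below has the form $(\xi',\underline t)$ with $\xi'\in\omega^*$ close to $\xi^*$. Since $\|\xi^*\|<\rho$, it is feasible for both algorithms.

**Step 1: (10) in case (a).** Choose $\hat\xi\in P_0$ with $\|\hat\xi-\xi\|=O(r)$, and let $\hat\tau=(\hat\xi,\underline t)$. For $i\in D$, (R) gives $\hat x_i=0$. For $i\notin D$, (11) gives $a_i=O(r^2)$. So $L(\hat\tau)=O(r^2)$ by (2), and (7) yields

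$$d=O(r),\qquad L(\tau^+)=O(r^2).$$

Thus $t^+$, $E\xi^+-q$ and all $a_ix_i^++b_iy_i^+$ are $O(r^2)$.

For $i\notin D$ it follows that $y_i^+=O(r^2)$. For $i\in D$, choose $e_i=\pm1$ with $e_ix_i^+\ge0$; then $e_iy_i^+\le Cr^2$. Hence $\xi^+$ violates the system

$$E\xi'=q,\qquad y_i'=0\ \ (i\notin D),\qquad e_ix_i'\ge0\ge e_iy_i'\ \ (i\in D)$$

by $O(r^2)$. Since $\xi^*$ solves this system, Lemma 3.1 gives a solution $\xi'$ within $O(r^2)$ of $\xi^+$. By (R), $x_i'=y_i'=0$ for $i\in D$. For $i\notin D$, $x_i'$ is close to $x_i^*>0$. So $\xi'\in\omega^*$, and (10) holds.

**Step 2: (10) in case (b).** Let $J=\{i:x_i\le\sqrt r\}$. Near $\tau^*$ we have $J\subseteq D$. By (11) and $c_i^2\le4a_i$,

$$a_i=O(r),\qquad a_ix_i=O(r^{3/2}),\qquad c_i=O(\sqrt r)\qquad(i\notin J). \tag{12}$$

By (4) and Theorem 3.1, there is $\hat\xi\in P(J,0)$ within $O(\sqrt r)$ of $\xi$. Since $\hat x_J=0$, (2) and (12) give $L(\hat\xi,\underline t)=O(r^{3/2})$. Then (7) yields $d=O(\sqrt r)$ and $L(\tau^+)=O(r^{3/2})$. Because $x^+,y^+\ge0$, the terms $a_ix_i^+$ and $b_iy_i^+$ cannot cancel. Therefore

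$$t^+,\quad E\xi^+-q,\quad y^+,\quad a_ix_i^+\quad\text{are all }O(r^{3/2}). \tag{13}$$

To improve the exponent to $2$, we test optimality against a solution whose small coordinates lie below those of $\xi^+$. Put

$$K=\frac{r^2+t^+}{\sqrt r},\qquad h_i=(x_i^+-K)_+\quad(i\in J).$$

Then $r^{3/2}\le K=O(r)$ and $0\le t^+-\underline t\le\sqrt r\,K$. By (4) and (13), there is $\tilde\xi\in P(J,h)$ such that $\tilde\tau=(\tilde\xi,\underline t)$ satisfies $\|\tilde\tau-\tau^+\|=O(K)$. Let

$$G=H(\tau^+-\tilde\tau)=(-g,\ E\xi^+-q,\ t^+-\underline t),$$

where

$$g_i=a_i(x_i^+-\tilde x_i)+b_iy_i^+-c_i(t^+-\underline t).$$

We claim that, for every $i$,

$$a_i(x_i^+-\tilde x_i)\ge-CrK,\qquad\text{and}\qquad g_i\ge-CrK\ \text{ if }\tilde x_i>0. \tag{14}$$

For $i\notin J$, both bounds follow from (12) and $y_i^+\ge0$. For $i\in J$, the first holds because $\tilde x_i\le x_i^+$. If also $\tilde x_i>0$, then $x_i^+-\tilde x_i\ge K$, so

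$$g_i\ge K(a_i-c_i\sqrt r)\ge K(c_i^2/4-c_i\sqrt r)\ge-rK.$$

This proves (14).

By (13) and the first bound in (14), $0\le a_i\tilde x_i\le Cr^{3/2}$. Using (2), $\underline t\le r^3$ and the second bound in (14), we obtain

$$L(\tilde\tau)^TG=\sum_ia_i\tilde x_ig_i+O(r^3K)\ge-Cr^{5/2}K.$$

On the other hand, the objective in (6) has nonnegative derivative at $\tau^+$ in the feasible direction $\tilde\tau-\tau^+$. That is,

$$L(\tau^+)^TG\le\mu\,d^T(\tilde\tau-\tau^+)\le Cr^{5/2}K.$$

Subtract these inequalities, noting that $G=L(\tau^+)-L(\tilde\tau)$ and $t^+\le\|G\|+r^3$. We get

$$\|G\|^2\le Cr^{5/2}K=Cr^2(r^2+t^+)\le Cr^2(2r^2+\|G\|).$$

Hence $G=O(r^2)$, so $g$, $t^+$ and $E\xi^+-q$ are $O(r^2)$. The formula for $g_i$ and the first bound in (14) now give $0\le b_iy_i^+\le Cr^2$. By (4), $\operatorname{dist}(\xi^+,P_0)=O(r^2)$, and (10) holds.

**Step 3: iteration.** By (10) and the Lipschitz continuity of $F$, there are $\delta,C_1>0$ such that, for $\|\tau-\tau^*\|\le\delta$ and $t>0$, both (5) and

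$$\|F(\tau^+)\|\le C_1r^2,\qquad\|d\|\le C_1r^\gamma$$

hold. Write $r_k=\|F(\tau^k)\|$. Take $\tau^0$ so close to $\tau^*$ that

$$\|\tau^0-\tau^*\|\le\delta/2,\qquad C_1r_0\le1/4,\qquad2C_1r_0^\gamma\le\delta/2.$$

By induction, $r_{k+1}\le r_k/4$, so $r_{k+1}^\gamma\le r_k^\gamma/2$, and the steps have total length at most $2C_1r_0^\gamma\le\delta/2$. Thus all iterates stay in the $\delta$-ball and converge to some $\bar\tau\in\Omega$, with

$$r_{k+1}\le C_1r_k^2,\qquad C_1r_k\le4^{-2^k},\qquad\|\tau^k-\bar\tau\|\le2C_1r_k^\gamma.$$

Together with (5), these give the two stated estimates. If $\gamma=1$, then also

$$\|\tau^{k+1}-\bar\tau\|\le2C_1^2r_k^2\le C\|\tau^k-\bar\tau\|^2.\qquad\square$$

**NOTE:** The hypothesis $\|\xi^*\|<\rho$ keeps nearby solutions inside the ball constraint. The proof in [1] also needs this, since it treats the nearest solution as feasible.

## V. CONCLUSIONS

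The convergence theorem of [1] fails for its algorithm, which can converge only linearly to a degenerate solution. For solutions inside the bounding ball, the theorem becomes true under condition (R), with a one-step estimate of a few lines. After adding the constraints $x,y\ge0$ to the subproblem, the distance to the solution set converges Q-quadratically near every such solution of every model (1).

For the modified algorithm we have proved an R-quadratic rate for the iterates themselves, and we do not claim a Q-quadratic one. The proof also relies on the affine structure of (1), so it does not cover the nonlinear problems of [6,7].
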